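# On the hardness of set-semidefinite cones over arbitrary convex feasible sets

Claude

*Autonomous unpublished manuscript*

**Abstract** We prove that every convex body $K\subseteq\mathbb R^n$ whose Banach–Mazur distance from the ball exceeds a fixed polynomial in $m$, $1/\delta$ and $\ln n$ simulates all binary quadratic problems in $m$ variables, to accuracy $\delta$, through the choice of a quadratic objective alone. For polynomially scaled convex bodies at distance $n^{\Omega(1)}$, membership in the set-semidefinite cone is therefore coNP-hard under nonuniform reductions. Under the nonuniform exponential time hypothesis, membership is polynomially solvable for polynomially scaled convex bodies only if the distance is polylogarithmic. With no complexity assumption, a semidefinite representation of order $N$ of the dual cone forces the distance to be polylogarithmic in $N$. For nonconvex compact sets these statements hold with a type 2 constant in place of the distance.

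**Keywords** Set-positivity · Copositive programming · Semidefinite programming · Banach–Mazur distance · Computational complexity

## 1 Introduction

In [7], Burer rewrote nonconvex quadratic problems with linear and binary constraints as linear problems over the completely positive cone. In [11], Eichfelder and Povh replaced the nonnegative orthant by a general set $K$; the assumptions needed for this are given in the erratum [8]. The difficulty of the problem then lies in the cone $C_{1\times K}$ of quadratic functions that are nonnegative on $K$. For the orthant, membership in this cone and in its dual is hard [9,21]. For an ellipsoid both cones have small semidefinite representations [28]. Eichfelder and Povh pointed out that they knew no results on the separation problem for general $K$ [11, Sect. 1.2]. This leaves open for which sets their reformulation can be solved efficiently.

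Our main result is that, up to a polylogarithmic distortion, ellipsoids are the only convex candidates. Let $d(K)$ be the Banach–Mazur distance of a convex body $K\subseteq\mathbb R^n$ from the ball. We show that quadratic minimization over $K$, with no further constraints, contains all binary quadratic problems in about $d(K)^{1/5}$ variables, to any fixed accuracy and up to logarithmic factors (Theorem 9). We assume no symmetry, smoothness or algebraic description of $K$. There are three consequences.

- For polynomially scaled convex bodies, membership in $C_{1\times K}$ is coNP-hard under nonuniform reductions once $d(K)\ge n^{\Omega(1)}$. Under the nonuniform exponential time hypothesis, a polynomial algorithm for this cone or its dual requires $d(K)\le(\ln n)^{O(1)}$ (Theorem 10, Corollary 11).
- If the dual cone of a convex body has a semidefinite representation of order $N$, exact or of sufficiently high inverse polynomial accuracy, then $d(K)\le(\ln N)^{O(1)}$ (Theorem 14). This is an approximate converse of the S-lemma.
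- For cubic objectives no exceptions remain. Minimization is hard, under nonuniform reductions, over every polynomially scaled family of convex bodies (Corollary 16).

For nonconvex compact sets we prove the simulation theorem, the hardness of $C_{1\times K}$ and the semidefinite bound with $d(K)$ replaced by the type 2 constant of the width function of $K$.

Most earlier negative results treat particular sets, such as $\ell_q$-balls [16], binary vectors [19] or separable states [14]. Recently it was shown that the cones over orthants and symmetric cones of rank at least five have no semidefinite representation at all [5,23]. Lower bounds for every fixed sparsity pattern, rather than every fixed feasible set, appear in [12].

The closest work is that of Bhattiprolu, Lee and Naor [3]. Assuming the small set expansion hypothesis and $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, they exclude constant-factor approximation over origin-symmetric bodies whose type 2 constant grows polynomially. From them we take the idea of transferring hardness through $\ell_p$-subspaces. Their conclusion is stronger in accuracy, since ours concerns inverse polynomial accuracy. For general convex bodies some such restriction is necessary, because the simplex admits an approximation scheme [6]. In exchange, we cover all convex bodies far from an ellipsoid, reach the polylogarithmic threshold, avoid small set expansion and obtain unconditional bounds.

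### 1.1 Notation

Throughout, $n\ge8$ and $K\subseteq\mathbb R^n$ is compact and not contained in a hyperplane. If $K$ is also convex, it is a *convex body*. We write $B$ for the Euclidean unit ball, $\mathcal S^m$ for the symmetric matrices of order $m$ and $\mathcal S_m^+$ for the positive semidefinite ones. The letters $c,c_0,c_1,\dots$ denote positive absolute constants, and $c$ may change from line to line.

A polynomial $f$ of degree at most two is identified with the matrix in $\mathcal S^{n+1}$ for which $f(x)=\langle f,\binom1x\binom1x^\top\rangle$. Then $C_{1\times K}=\{f: f\ge0\text{ on }K\}$. Since $K$ is compact,

$$M(K):=\{Y\in C^*_{1\times K}:Y_{11}=1\}=\operatorname{conv}\Big\{\tbinom1x\tbinom1x^\top:x\in K\Big\},$$

and $\min_Kf=\min\{\langle f,Y\rangle:Y\in M(K)\}$, see [11, Lemmas 2 and 6].

The (Gaussian) *type 2 constant* of a norm is the least $T$ such that

$$\mathbb E\Big\|\sum_jg_jx_j\Big\|^2\le T^2\sum_j\|x_j\|^2$$

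for all finite families $(x_j)$, where the $g_j$ are independent standard Gaussians. We denote by $\tau(K)$ the type 2 constant of the *width norm* $y\mapsto\max_{x,x'\in K}y^\top(x-x')$.

For a convex body we use three more quantities.

- The *distance* $d(K)$ is the least $\lambda$ such that $z+E\subseteq K\subseteq z+\lambda E$ for a point $z$ and an ellipsoid $E$ centered at $0$.
- The *asymmetry* $s(K)$ is the least $s$ such that $z-K\subseteq s(K-z)$ for some $z\in K$.
- Fix a point $z$ attaining $s(K)$. It is interior to $K$; let $\nu_K$ be the gauge of $K-z$. Then $T(K)$ is the type 2 constant of the norm $\nu_K(x)+\nu_K(-x)$.

By John's theorem, $1\le s(K)\le d(K)\le n$, and every type 2 constant on $\mathbb R^n$ is at most $\sqrt n$.

**Remark 1** A small distance yields a good semidefinite approximation, as in Ye [29]. If $z+E\subseteq K\subseteq z+\lambda E$, then comparing $f(z+x)$ with $f(z\pm x/\lambda)$ gives

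$$f(z)-\min_Kf\le\lambda^2\Big(f(z)-\min_{z+E}f\Big)$$

for every quadratic $f$. The minimum on the right is a semidefinite program [28].

Finally, we fix

$$\eta=1/\ln n,\qquad p=2-\eta\in[3/2,2),\qquad q=p/(p-1)\in[2+\eta,3].$$

### 1.2 Technical preliminaries

A convex body can be far from all ellipsoids for only three reasons.

**Lemma 2** *Every convex body satisfies $d(K)\le(1+s(K))^2\,T(K)\,\tau(K)$.*

*Proof* Translate the chosen point $z$ to $0$ and put $s=s(K)$. Let $U$ be the unit ball of the norm $\nu_K(x)+\nu_K(-x)$. Since $\nu_K(-x)\le s\,\nu_K(x)$, we have $U\subseteq K\subseteq(1+s)U$. Hence $d(K)\le(1+s)d(U)$.

Kwapień's theorem bounds $d(U)$ by the product of the type 2 constants of this norm and of its dual norm ([18]; see also [26, Chap. 3]). The width norm of $K$ lies between $2$ and $2(1+s)$ times the dual norm. So the dual norm has type 2 constant at most $(1+s)\tau(K)$. ∎

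The next lemma is a variant of Pisier's embedding theorem [25], which builds on Johnson and Schechtman [17]. We give a proof because we need nonsymmetric functions and estimates that are uniform as $p\to2$.

**Lemma 3** *Let $\nu:\mathbb R^n\to[0,\infty)$ be sublinear, and suppose that $\|x\|=\nu(x)+\nu(-x)$ is a norm with type 2 constant $T$. Let $k\ge1$ and $0<\rho\le1/10$. If $T\ge c_0\sqrt k\,\rho^{-1}\ln n$, then there is a linear map $Z:\mathbb R^k\to\mathbb R^n$ with*

$$\|a\|_p\le\nu(Za)\le(1+\rho)\|a\|_p\qquad\text{for all }a\in\mathbb R^k.$$

*Proof* We take $c_0\ge1$, so $T\le\sqrt n$ implies $k\le n$ and $1/\rho\le n$. Note that $\nu$ is 1-Lipschitz with respect to $\|\cdot\|$.

*Step 1: a stable vector with large mean.* Choose unit vectors $x_j$ and weights $w_j>0$ with sum one such that $G=\sum_j\sqrt{w_j}\,g_jx_j$ satisfies $\mathbb E\|G\|^2\ge T^2/2$. The law of $G$ depends only on $\sum_jw_jx_jx_j^\top$. By Carathéodory's theorem we may thus assume that there are at most $n^2$ terms. Hölder's inequality gives $\sum_jw_j^{p/2}\le n^\eta=e$, and Kahane's inequality [20] gives $\mathbb E\|G\|\ge cT$.

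Let $\theta$ be symmetric $p$-stable with $\mathbb E\cos(u\theta)=e^{-|u|^p}$, and let $\theta_j$ be independent copies. Put $\xi_j=\sqrt{w_j}\,\theta_j$ and $S=\sum_j\xi_jx_j$. One can write $\theta=\omega g$, where $g$ is standard Gaussian and $\omega\ge0$ is independent of $g$ [27, Sect. 1.3]. Here

$$\mathbb E\omega\ge\mathbb E|\theta|\ge\mathbb E(1-\cos\theta)=1-e^{-1}.$$

Jensen's inequality in the factors $\omega_j$ gives $\mathbb E\|S\|\ge\mathbb E\omega\cdot\mathbb E\|G\|$. Since $S$ is symmetric,

$$\mu:=\mathbb E\,\nu(S)=\tfrac12\mathbb E\|S\|\ge cT.\tag{1}$$

*Step 2: truncation.* From $\min(1,x^2)\le7(1-\frac{\sin x}x)$ we get, for $u>0$,

$$\mathbb E\min(1,u^2\theta^2)\le7\int_0^1\big(1-e^{-(ut)^p}\big)\,dt\le3u^p.$$

Hence $\sum_j\mathbb E\min(1,\xi_j^2/t^2)\le9t^{-p}$ for $t>0$. In particular, $\sum_j\mathbb P(|\xi_j|>t)\le9t^{-p}$. Let $\bar\xi_j=\xi_j\mathbf 1_{\{|\xi_j|\le1\}}$. Then

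$$\sum_j\mathbb E\bar\xi_j^2\le9,\qquad\sum_j\mathbb E|\xi_j-\bar\xi_j|\le9+\frac9{p-1}\le27.\tag{2}$$

Take $k$ independent copies $(\xi_{ij})_j$ of $(\xi_j)_j$ and define

$$\Phi(a)=\nu\Big(\sum_{i,j}a_i\bar\xi_{ij}x_j\Big).$$

Fix $a$ with $\|a\|_p=1$, so that $\|a\|_2\le1$. By stability, $\sum_{i,j}a_i\xi_{ij}x_j$ has the law of $S$. Therefore (2) yields

$$|\mathbb E\Phi(a)-\mu|\le27\|a\|_1\le27\sqrt k.\tag{3}$$

*Step 3: concentration.* We use the self-normalized martingale argument of [2]. Reveal the variables $\bar\xi_{ij}$ one at a time, and let $\Delta_{ij}$ be the martingale differences of $\Phi(a)$. As $\Phi(a)$ is $|a_i|$-Lipschitz in the centered variable $\bar\xi_{ij}$, we have $\Delta_{ij}^2\le a_i^2(\bar\xi_{ij}^2+\mathbb E\bar\xi_{ij}^2)$. With $V_i=\sum_j\bar\xi_{ij}^2$, it follows that

$$W:=\sum_{i,j}\big(\Delta_{ij}^2+\mathbb E[\Delta_{ij}^2\mid\text{past}]\big)\le27+\max_iV_i.$$

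The inequality $e^{x-x^2/2}\le1+x+x^2/2$ holds for all real $x$. Applying it conditionally to each $\lambda\Delta_{ij}$ gives

$$\mathbb E\exp\big(\lambda(\Phi(a)-\mathbb E\Phi(a))-\lambda^2W/2\big)\le1\qquad(\lambda\in\mathbb R).$$

By (2), $\mathbb Ee^{V_i}\le e^{9(e-1)}\le e^{16}$. So the event $\mathcal G=\{\max_iV_i\le17+\ln k\}$, which does not depend on $a$, has probability at least $1-e^{-1}$. Markov's inequality now gives

$$\mathbb P\big(\mathcal G\text{ and }|\Phi(a)-\mathbb E\Phi(a)|>t\big)\le2\exp\Big(-\frac{t^2}{2(44+\ln k)}\Big).\tag{4}$$

*Step 4: a net.* Put $\gamma=\rho/10$ and take a $\gamma$-net of the unit sphere of $\ell_p^k$ with at most $(3/\gamma)^k$ points. Apply (4) with

$$t^2=2(44+\ln k)\big(k\ln(3/\gamma)+2\big)\le ck\ln^2n.$$

Since $e^{-1}+2e^{-2}<1$, some outcome has $|\Phi(a)-\mathbb E\Phi(a)|\le t$ at every net point. If $c_0$ is large enough, (1) and (3) give $|\Phi(a)/\mu-1|\le\gamma$ on the net.

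The function $\Phi$ is sublinear. Hence the maximum $L$ of $\Phi/\mu$ on the sphere satisfies $L\le1+\gamma+\gamma L$, so $L\le1+3\gamma$. The minimum is at least $1-\gamma-\gamma L\ge1-3\gamma$. As $(1+3\gamma)/(1-3\gamma)\le1+\rho$, a multiple of $a\mapsto\sum_{i,j}a_i\bar\xi_{ij}x_j$ is the required map. ∎

## 2 Reformulation of binary quadratic programs over a prescribed set

In this section $K$ is fixed, and we express the binary problem

$$\mathrm{OPT}(A):=\min\Big\{f_A(v):=\tfrac1m\,v^\top Av\ :\ v\in\{-1,1\}^m\Big\}\tag{BQP}$$

as a quadratic problem over $K$. The matrix $A\in\mathcal S^m$ is scaled to have spectral norm at most one. For $y\in\mathbb R^m$ we put

$$\|y\|_{\rm av}^2=\frac1m\sum_iy_i^2,\qquad D(y)=\min_{v\in\{-1,1\}^m}\|y-v\|_{\rm av}^2=\frac1m\sum_i(|y_i|-1)^2.$$

We always assume $0<\delta\le1$.

**Definition 4** The set $K$ *$\delta$-encodes the $m$-cube with height $H$* if there are an affine map $\pi:\mathbb R^n\to\mathbb R^m$, a quadratic function $h$ and points $x_v\in K$ such that

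$$h(x)\ge D(\pi(x))\quad\text{for all }x\in K,\tag{5}$$

$$h(x_v)\le\delta^2\ \text{ and }\ \|\pi(x_v)-v\|_{\rm av}\le\delta\quad\text{for all }v\in\{-1,1\}^m,\tag{6}$$

$$|h(x)|+\|\pi(x)\|_{\rm av}^2\le H\quad\text{for all }x\in\operatorname{conv}K.\tag{7}$$

The function $h$ takes the place of the binary constraints, and the height controls the size of the numbers involved.

**Lemma 5** *In this situation, the quadratic function $F_A=f_A\circ\pi+(1+1/\delta)h$ satisfies $|F_A|\le2H/\delta$ on $\operatorname{conv}K$, and*

$$\mathrm{OPT}(A)-\delta\le\min_KF_A\le\mathrm{OPT}(A)+5\delta.$$

*Proof* The first claim follows from (7). If $v\in\{-1,1\}^m$ and $\|y-v\|_{\rm av}=r$, then $|f_A(y)-f_A(v)|\le2r+r^2$. For $x\in K$, apply this to $y=\pi(x)$ and a nearest $v$. By (5),

$$F_A(x)\ge f_A(v)-2r+r^2/\delta\ge f_A(v)-\delta.$$

Conversely, (6) gives $F_A(x_v)\le f_A(v)+3\delta+2\delta^2$ for every $v$. ∎

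We now construct an encoding from each factor in Lemma 2. Large asymmetry yields nonnegative affine functions that behave almost like the coordinates of a simplex.

**Lemma 6** *If $K$ is a convex body with $1+s(K)\ge192\,m\,\delta^{-2}$, then $K$ $\delta$-encodes the $m$-cube with height $17m^2$.*

*Proof* Let $\mathcal F$ be the compact set of affine functions $\ell$ with $\ell(K)=[0,1]$. By comparing support functions, $z-K\subseteq s(K-z)$ holds exactly when $\ell(z)\ge1/(1+s)$ for all $\ell\in\mathcal F$. Thus, for $s=s(K)$,

$$\max_{z\in K}\min_{\ell\in\mathcal F}\ell(z)=\frac1{1+s}.$$

The minimax theorem provides a finitely supported random $\ell\in\mathcal F$ with $\mathbb E\,\ell(x)\le1/(1+s)$ for all $x\in K$.

Draw $4m$ independent copies $\ell_j$. For each, choose $z_j\in K$, depending only on $\ell_j$, with $\ell_j(z_j)=1$. The nonnegative numbers $e_i=\sum_{j\ne i}\ell_i(z_j)$ have mean at most $4m/(1+s)$. So for some outcome at least $2m$ indices satisfy

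$$e_i\le\sigma:=\frac{8m}{1+s}\le\frac{\delta^2}{24}.$$

Label $2m$ of these indices as $(i,\pm1)$, $i=1,\dots,m$, and put

$$u_i=m\,\ell_{i,1},\quad w_i=m\,\ell_{i,-1},\quad\pi=u-w,\quad h=\frac1m\sum_i\big(2(u_i+w_i-1)^2+8u_iw_i\big).$$

On $K$ we have $0\le u_i,w_i\le m$, which gives the height. Moreover,

$$|u_i-w_i|-1=(u_i+w_i-1)-2\min(u_i,w_i),\qquad\min(u_i,w_i)^2\le u_iw_i.$$

These two relations imply (5).

Let $x_v=\frac1m\sum_iz_{i,v_i}\in K$. If $v_i=1$, then $u_i(x_v)\in[1,1+\sigma]$ and $w_i(x_v)\in[0,\sigma]$. If $v_i=-1$, the roles are exchanged. Hence $h(x_v)\le24\sigma$ and $\|\pi(x_v)-v\|_{\rm av}\le\sigma$, which proves (6). ∎

The second construction does not need convexity. Like the known reductions for $\ell_q$-balls [16], it uses that the points of such a ball farthest from the origin are multiples of sign vectors.

**Lemma 7** *If $\tau(K)\ge c_1m^{1/2}\delta^{-2}\ln^2n$, then $K$ $\delta$-encodes the $m$-cube with height $2+4\ln n$.*

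*Proof* Translate $K$ so that $0\in K$. Apply Lemma 3 to $\nu(y)=\max_{x\in K}y^\top x$ with $k=m$ and $\rho=\eta\delta^2/8$. Put $\pi(x)=m^{1/q}Z^\top x$ and $P=\{y:\frac1m\sum_i|y_i|^q\le1\}$. Comparing support functions, we obtain

$$P\subseteq\operatorname{conv}\pi(K)\subseteq(1+\rho)P.$$

In particular, every $y\in\operatorname{conv}\pi(K)$ satisfies $\|y\|_{\rm av}\le1+\rho$ and $\frac1m\sum_i|y_i|^q\le1+4\rho$.

For $r\ge0$, Bernoulli's inequality gives

$$r^q-1-\frac q2(r^2-1)-\frac{q-2}2(r-1)^2=r\big(r^{q-1}-1-(q-1)(r-1)\big)\ge0.$$

Averaging over $r=|\pi_i(x)|$ shows that (5) holds for

$$h=\frac{8\rho+q\,(1-\|\pi\|_{\rm av}^2)}{q-2}.$$

The height bound follows from $\eta\le q-2\le1$.

Each sign vector $v$ lies in $P$. So there is $x_v\in K$ such that $y=\pi(x_v)$ satisfies $v^\top y\ge m$. Then $\|y\|_{\rm av}\ge1$, whence $h(x_v)\le8\rho/\eta=\delta^2$. Also $\|y-v\|_{\rm av}^2\le\|y\|_{\rm av}^2-1\le3\rho\le\delta^2$. ∎

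In the remaining case we obtain an $\ell_p$-ball with $p<2$, whose farthest points are only the signed coordinate vectors. We pass to a small affine section near a diagonal point, where the farthest points again form a cube.

**Lemma 8** *If $K$ is a convex body with $T(K)\ge c_1m^{5/2}\delta^{-2}\ln^2n$, then $K$ $\delta$-encodes the $m$-cube with height $n^c$.*

*Proof* Put $\alpha=1/(2\sqrt m)$ and $\rho=\eta\delta^2/(4000m^2)$. For $c_1$ large, the hypothesis forces $m\le n$ and $1/\rho\le n$.

*Step 1: a scalar estimate.* Let $\varphi(t)=|1+t|^p+|1-t|^p-2$. This function is even, convex and nonnegative. For $|t|\le1$ we have $\varphi(t)=\psi(t^2)$, where

$$\psi(u)=2\sum_{j\ge1}\binom p{2j}u^j.$$

All coefficients are positive because $1<p<2$. Hence $\psi''\ge4\binom p4\ge\eta/8$ on $[0,1)$. Since $\psi(1)=2^p-2\in(3/4,2)$, convexity also gives $m\varphi(\alpha)\le1/2$ and $0\le\psi'(\alpha^2)\le3$.

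Suppose that $t\in\mathbb R^m$ satisfies

$$\sum_i\varphi(t_i)\le m\varphi(\alpha)+13m\rho.\tag{8}$$

The right side is less than $3/4$, so all $|t_i|<1$. Summing the inequalities

$$\psi(t_i^2)\ge\psi(\alpha^2)+\psi'(\alpha^2)(t_i^2-\alpha^2)+\frac\eta{16}(t_i^2-\alpha^2)^2$$

and using $(y_i^2-1)^2\ge(|y_i|-1)^2$ for $y=t/\alpha$, we obtain

$$D(y)\le h_0(y):=\frac{256m^2}\eta\Big(13\rho+\alpha^2\psi'(\alpha^2)\big(1-\|y\|_{\rm av}^2\big)\Big).\tag{9}$$

At a sign vector $v$ we have $h_0(v)=3328m^2\rho/\eta\le\delta^2$.

*Step 2: the section.* Let $U$ be as in the proof of Lemma 2. By John's theorem we can choose coordinates with $B\subseteq U\subseteq\sqrt nB$. Then $\nu_K\le\|\cdot\|_2$ and $K\subseteq n^2B$. Apply Lemma 3 to $\nu_K$ with $k=2m$, and define the injective affine map

$$J(t)=\lambda^{-1}Z(\mathbf 1+t,\mathbf 1-t),\qquad\lambda=(1+\rho)\big(2m+m\varphi(\alpha)\big)^{1/p},$$

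where $\mathbf 1\in\mathbb R^m$ is the all-ones vector. The points $x_v=J(\alpha v)$ have gauge at most one, so they belong to $K$.

For $x\in\mathbb R^n$, let $J(t(x))$ be the orthogonal projection of $x$ onto $J(\mathbb R^m)$, and let $r(x)=\|x-J(t(x))\|_2$. The map $t$ is affine and $r^2$ is quadratic. For $x\in K$ we have $\nu_K(J(t(x)))\le1+r(x)$, and therefore

$$2m+\sum_i\varphi(t_i(x))\le\big((1+r(x))(1+\rho)\big)^p\big(2m+m\varphi(\alpha)\big).\tag{10}$$

If $r(x)\le\rho$, then (10) implies (8), because $(1+\rho)^4\le1+5\rho$ and $2m+m\varphi(\alpha)\le5m/2$.

*Step 3: the penalty.* Put $\pi=t/\alpha$ and

$$h=h_0\circ\pi+\Lambda r^2,\qquad\Lambda=\rho^{-2}\max_K\big(D\circ\pi+|h_0\circ\pi|\big).$$

Condition (5) follows from (9) where $r\le\rho$, and from the choice of $\Lambda$ where $r>\rho$. Condition (6) holds because $r(x_v)=0$ and $\pi(x_v)=v$.

Finally, $r\le2n^2$ on $K$, since $J(\mathbb R^m)$ meets $K$. By (10), $\pi$ is bounded on $K$ by a fixed power of $n$. The same then holds for $h_0\circ\pi$, $\Lambda$ and $h$. ∎

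These lemmas give our main result.

**Theorem 9** *There is an absolute constant $c_2\ge1$ with the following property. Let $n\ge8$, $m\ge1$ and $0<\delta\le1$, and let $K\subseteq\mathbb R^n$ be compact and not contained in a hyperplane. Assume one of the conditions*

(a) *$K$ is convex and $d(K)\ge c_2\,m^5\delta^{-8}\ln^4n$;*

(b) *$\tau(K)\ge c_2\,m^{1/2}\delta^{-2}\ln^2n$.*

*Then $K$ $\delta$-encodes the $m$-cube with height $n^{c_2}$. In particular, there is an affine map $A\mapsto F_A$ such that*

$$\Big|\mathrm{OPT}(A)-\min\{\langle F_A,Y\rangle:\ Y\in C^*_{1\times K},\ Y_{11}=1\}\Big|\le5\delta$$

*for all $A\in\mathcal S^m$ of spectral norm at most one.*

*Proof* Either condition forces $m\le n$ and $1/\delta\le n$. Case (b) is Lemma 7. In case (a), suppose that none of Lemmas 6–8 applies. Then Lemma 2 gives $d(K)<192^2c_1^2\,m^5\delta^{-8}\ln^4n$, a contradiction for large $c_2$. The last assertion is Lemma 5. ∎

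## 3 Consequences for set-semidefinite programming

### 3.1 Membership and separation

Complexity statements need a normalization of the coordinates. For a fixed $a\ge1$, we call $K$ *$a$-scaled* if $K\subseteq n^aB$ and $K$ has width at least $n^{-a}$ in every direction. This is the meaning of "polynomially scaled" above. By John's theorem, every $K$ has a 1-scaled affine image.

The convex hull of an $a$-scaled set contains a ball of radius $n^{-a-1}/2$, again by John's theorem. Hence a polynomial of degree at most three that is bounded in absolute value by $H$ on this hull has coefficients bounded by $Hn^{O(a)}$.

We consider the following promise problem.

> $\mathrm{MEM}_b(K)$: Given a quadratic $f$ with integer coefficients of absolute value at most $n^b$ and with $|\min_Kf|\ge1$, decide whether $f\in C_{1\times K}$.

For $a$-scaled $K$, such an $f$ has distance at least $1/(1+n^{2a})$ from the boundary of the cone. So this is a special case of weak membership with inverse polynomial tolerance, and any separation algorithm solves it.

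A *nonuniform* reduction is one computed by Boolean circuits of polynomial size. By the *nonuniform exponential time hypothesis* we mean that, for some $\varepsilon>0$ and all large $N$, deciding satisfiability of 3-CNF formulas with at most $N$ clauses needs circuits of size at least $2^{\varepsilon N}$.

**Theorem 10** *For every $a\ge1$ there is $b$ such that the following holds for every sequence of $a$-scaled convex bodies $K_n\subseteq\mathbb R^n$.*

(i) *If $d(K_n)\ge n^\gamma$ for some $\gamma>0$ and all large $n$, then $\mathrm{MEM}_b(K_n)$ is coNP-hard under nonuniform reductions.*

(ii) *Assume the nonuniform exponential time hypothesis. If $\mathrm{MEM}_b(K_n)$ has circuits of size $S_n\ge n$, then*

$$d(K_n)\le(\ln S_n)^5(\ln n)^{O(1)}.$$

*For arbitrary $a$-scaled compact sets, (i) holds with $\tau$ in place of $d$, and (ii) holds with the conclusion $\tau(K_n)\le(\ln S_n)^{1/2}(\ln n)^{O(1)}$.*

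*Proof* Dinur's PCP theorem of quasilinear length [10] and the linear-size reductions of [24] provide constants $\Delta,\beta>0$ and a polynomial time map with the following property. A formula with $N$ clauses is sent to an integer $u$ and a multigraph of maximum degree at most $\Delta$ on $m\le N(\ln N)^{O(1)}$ vertices. The maximum cut is at least $u$ if the formula is satisfiable, and at most $u-\beta m$ otherwise.

Let $E$ be the edge set and let $A$ be the adjacency matrix divided by $\Delta$. Put $\delta=\min(1,\beta/(5\Delta))$ and $\vartheta=2(|E|-2u)/(m\Delta)$. Then $\mathrm{OPT}(A)\le\vartheta$ in the satisfiable case, and $\mathrm{OPT}(A)\ge\vartheta+20\delta$ otherwise.

Let $m_n\ge0$ be the largest integer satisfying condition (a) of Theorem 9 for $K_n$ and this $\delta$. For arbitrary sets use (b) instead. If $m\le m_n$, then by Lemma 5 the minimum of $F_A-\vartheta-10\delta$ over $K_n$ is at most $-5\delta$ in the satisfiable case and at least $9\delta$ otherwise.

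The coefficients of $\pi$ and $h$ are bounded by $n^{O(a)}$ and depend only on $K_n$ and $m$. We build approximations to them with $O(a\ln n)$ bits into the circuit, for all $m\le m_n$. The circuit then computes $F_A-\vartheta-10\delta$ with error at most $\delta$ on $K_n$. Multiplying by a number of size $n^{O(a)}$ and rounding gives an instance of $\mathrm{MEM}_b(K_n)$. This instance lies in the cone exactly when the formula is unsatisfiable.

In (i) we have $m_n\ge n^{\Omega(1)}$, which proves the claim. In (ii), formulas with up to $m_n/(\ln n)^{O(1)}$ clauses are decided by circuits of size $S_n+n^{O(a)}$. Thus $m_n\le(\ln S_n)(\ln n)^{O(1)}$. The bounds follow because $m_n+1$ violates (a), respectively (b). ∎

**Corollary 11** *Let $K_n$ be $a$-scaled convex bodies. Suppose that weak membership, in the sense of [15], has polynomial-size circuits for $C_{1\times K_n}$ or for $C^*_{1\times K_n}$. Under the nonuniform exponential time hypothesis, $d(K_n)\le(\ln n)^{O(1)}$.*

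*Proof* Only the dual cone needs an argument. Let $\mathcal B$ be its intersection with the Frobenius unit ball. Projection onto a closed convex cone does not increase the norm, so weak membership for the cone gives weak membership for $\mathcal B$.

By [28], $C^*_{1\times B}=\{Y\in\mathcal S^+_{n+1}:\operatorname{trace}Y\le2Y_{11}\}$. This cone contains the ball of radius $1/(4n)$ around $\operatorname{diag}(1,\frac1{2n},\dots,\frac1{2n})$. Since $K_n\subseteq n^aB$ contains a ball of radius $n^{-a-1}/2$, a change of coordinates shows that $\mathcal B$ contains a ball of radius $n^{-O(a)}$. We build its center into the circuit.

By the Yudin–Nemirovskii theorem [15, Sect. 4.3], we can now approximate $\min_{Y\in\mathcal B}\langle f,Y\rangle$ with polynomial-size circuits. This minimum equals $-\operatorname{dist}(f,C_{1\times K_n})$. So we can solve $\mathrm{MEM}_b(K_n)$, and Theorem 10 applies. ∎

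**Example 12** A polytope with at most $M$ vertices or at most $M$ facets has $d(K)\ge\sqrt{n/(2\ln M)}$, by the spherical cap argument in [1, Lecture 2]. Hence Theorem 10(i) covers every $a$-scaled family of polytopes with at most $\exp(n^{1-\gamma})$ vertices or facets, for fixed $\gamma>0$. For fixed $r\ne2$, the $\ell_r$-ball has distance $n^{|1/2-1/r|}$. So all $a$-scaled convex bodies within a factor $n^{o(1)}$ of it are covered as well.

**Remark 13** The following examples show the limits of Theorem 10.

- The polylogarithmic bound cannot be replaced by $o(\ln n)$. For $k=\lfloor\log_2n\rfloor$, the body $\{x\in B:x_1,\dots,x_k\ge0,\ x_1+\dots+x_k\le1\}$ projects onto a $k$-simplex, so its distance is at least $k$. The polyhedron involved has at most $2n$ faces, so quadratic minimization over this body is polynomial by [4].
- The exponent $1/2$ for $\tau$ is optimal. The set $\{-1,1\}^n$ has $\tau\ge c\sqrt n$ and is handled by enumeration in time $2^{O(n)}$.
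- We do not know the best exponent for $d$. The simplex shows that it is at least 1.
- Convexity is needed in the statements about $d$. The vertex set of a simplex is tractable, although its hull has distance $n$.
- A small distance does not imply tractability. The $\ell_q$-ball, with $q$ as in Sect. 1.1, has distance less than 2. Yet the proof of Lemma 7 applies to it with $m=n$ and $Z$ the identity.

### 3.2 Semidefinite representations

A set has a *semidefinite representation of order $N$* if it is a linear image of the intersection of $\mathcal S_N^+$ with an affine subspace. A set $R$ with $M(K)\subseteq R\subseteq\{Y:Y_{11}=1\}$ is a *relaxation of accuracy $\varepsilon$* if

$$\inf_{Y\in R}\langle f,Y\rangle\ge\min_Kf-\varepsilon$$

for every quadratic $f$ with $|f|\le1$ on $\operatorname{conv}K$. These notions are affinely invariant, so no scaling is needed.

We use three published facts.

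- Suppose that finitely many affine functions are nonnegative on a set with a representation of order $N$. Then the matrix of their values at finitely many points of the set has positive semidefinite rank at most $N+1$ [13, Sect. 3].
- For odd $k\ge3$ there is a degree-$k$ pseudo-density $\mathcal D$ on $\{0,1\}^k$ with $\mathbb E\mathcal D=1$, $\|\mathcal D\|_\infty\le k^{3/2}$ and $\mathbb E[\mathcal D(\xi)(\sum_i\xi_i-k/2)^2]=0$ [19, Theorem 5.3].
- Let $g:\{0,1\}^k\to[0,1]$ satisfy $\mathbb E[\mathcal Dg]<-\varepsilon$ for a degree-$k$ pseudo-density $\mathcal D$ and some $\varepsilon\in(0,1]$. Let $m\ge2k$. By [19, Theorem 3.8], the matrix $(g(\xi_I))$, indexed by the $k$-subsets $I$ of $\{1,\dots,m\}$ and by $\xi\in\{0,1\}^m$, has positive semidefinite rank at least

$$\Big(\frac{c\,\varepsilon m}{k^3\|\mathcal D\|_\infty\ln m}\Big)^{k/4}\Big(\frac\varepsilon{\|\mathcal D\|_\infty}\Big)^{3/2}\sqrt{\mathbb Eg}.\tag{11}$$

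**Theorem 14** *There is an absolute constant $c_3$ with the following property. Let $n\ge8$, and let $K\subseteq\mathbb R^n$ be compact and not contained in a hyperplane. Suppose that a relaxation of accuracy $n^{-c_3}$ has a semidefinite representation of order $N$. Then $\tau(K)\le c_3(\ln N)^{c_3}$. If $K$ is convex, then also*

$$d(K)\le c_3(\ln N)^{c_3}.$$

*Proof* Call the relaxation $R$. Since $n\le\dim R\le N^2$, we have $\ln n\le2\ln N$. Suppose that (a) or (b) of Theorem 9 holds for some $m$ with $\delta=1/(6m^3)$. We show that $m^{1/7}\le\ln(N+2)$ whenever $m$ exceeds an absolute constant. This proves the theorem, because the thresholds in (a) and (b) are polynomial in $m$ and $\ln n$.

Take $\pi$, $h$ and $x_v$ from Theorem 9, and put

$$R'=\big\{(\langle\pi_i\pi_j,Y\rangle)_{i<j}:\ Y\in R,\ \langle h,Y\rangle\le\delta^2\big\}.$$

This set has a representation of order $N+1$.

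*Step 1: points of $R'$.* Let $P$ be the convex hull of the points $(v_iv_j)_{i<j}$, $v\in\{-1,1\}^m$. Averaging over all $v$ with $v_i=v_j$, or with $v_i=-v_j$, shows that $P$ contains the $\ell_1$ unit ball. For $y=\pi(x_v)$, the point $(y_iy_j)_{i<j}$ lies in $R'$, and by (6)

$$\sum_{i<j}|y_iy_j-v_iv_j|\le\tfrac12\|y-v\|_1(\|y\|_1+\|v\|_1)\le\kappa:=2m^2\delta.$$

So the convex hull $P'\subseteq R'$ of these points satisfies $P\subseteq P'+\kappa P$. Comparing support functions gives $(1-\kappa)P\subseteq R'$.

*Step 2: inequalities valid on $R'$.* Let $k$ be the least odd integer with $k\ge m^{1/7}$; for large $m$ we have $3\le k\le m/2$. For a $k$-subset $I$, let $A_{ij}=1/k$ for distinct $i,j\in I$, and let all other entries be zero. This matrix has spectral norm at most one. Since $k$ is odd, $\mathrm{OPT}(A)=(1-k)/(km)$.

As $1/\delta\le n$, Lemma 5 gives $|F_A|\le2n^{c_2+1}$ on $\operatorname{conv}K$. For large $c_3$ we therefore have $\langle F_A,Y\rangle\ge\mathrm{OPT}(A)-2\delta$ on $R$. If moreover $\langle h,Y\rangle\le\delta^2$, then $\langle f_A\circ\pi,Y\rangle\ge\mathrm{OPT}(A)-4\delta$. Thus

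$$\ell_I(z):=2\sum_{i<j,\ i,j\in I}z_{ij}+k-1+4km\delta\ge0\qquad\text{on }R'.$$

*Step 3: the rank bound.* At the point $z=(1-\kappa)(v_iv_j)_{i<j}$ of $R'$,

$$\ell_I(z)=(1-\kappa)\Big(\sum_{i\in I}v_i\Big)^2-(1-\kappa k-4km\delta),$$

and $\kappa k+4km\delta\le3m^3\delta=1/2$. Add a common nonnegative constant to the functions $\ell_I$ so that these values become $(1-\kappa)\big((\sum_{i\in I}v_i)^2-\frac12\big)$. With $v=2\xi-\mathbf 1$, this is a fixed positive multiple of $g(\xi_I)$, where

$$g(\xi)=k^{-2}\Big(\big(\textstyle\sum_i\xi_i-k/2\big)^2-\tfrac18\Big)\in\Big[\dfrac1{8k^2},1\Big].$$

Hence the matrix $(g(\xi_I))$ has positive semidefinite rank at most $N+2$. On the other hand, $\mathbb E[\mathcal Dg]=-1/(8k^2)$. So (11) with $\varepsilon=1/(9k^2)$ gives

$$N+2\ge c\,k^{-7}\Big(\frac{c\,m}{k^{13/2}\ln m}\Big)^{k/4}\ge e^k$$

for large $m$, as required. ∎

For cones the conclusion holds for all bases at once.

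**Corollary 15** *Let $L\subseteq\mathbb R^{n+1}$, $n\ge8$, be a pointed closed convex cone with nonempty interior, and let $C_L$ be the cone of quadratic forms nonnegative on $L$. If $C_L^*$ has a semidefinite representation of order $N$, then every compact base $K$ of $L$ satisfies $d(K)\le c_3(\ln N)^{c_3}$.*

*Proof* After a linear change of coordinates, $L$ is generated by $1\times K$, so $C_L=C_{1\times K}$. Adding the equation $Y_{11}=1$ gives a representation of $M(K)$ of order $N$. Now apply Theorem 14. ∎

### 3.3 Cubic objective functions

Bodies close to an ellipsoid have nearly round projections of large dimension, and cubic problems over a ball are hard. Together with Theorem 10, this removes the assumption on the distance.

**Corollary 16** *For every $a\ge1$ there is $b$ such that, for every sequence of $a$-scaled convex bodies $K_n\subseteq\mathbb R^n$, the following problem is coNP-hard under nonuniform reductions. Given a polynomial $f$ of degree at most three, with integer coefficients bounded by $n^b$ and with $|\min_{K_n}f|\ge1$, decide whether $f\ge0$ on $K_n$.*

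*Proof* For those $n$ with $d(K_n)\ge n^{1/4}$, use the reduction of Theorem 10.

For the other $n$, some affine image of $K_n$ lies between $B$ and $n^{1/4}B$. On the unit sphere its support function is $n^{1/4}$-Lipschitz and at least one. Milman's form of Dvoretzky's theorem [20, Chap. 2] states that an $L$-Lipschitz function on the sphere stays within $2L\varepsilon$ of its median on the unit sphere of some subspace of dimension at least $\lfloor c\varepsilon^2n/\ln(4/\varepsilon)\rfloor$. Take $\varepsilon=n^{-3/8}$ and project onto this subspace. After rescaling, we obtain an affine map $\pi$ onto $\mathbb R^k$, with $k\ge cn^{1/4}/\ln n$, such that $\pi(K_n)$ lies between the balls of radii $1$ and $1+O(n^{-1/8})$ around the origin.

Consider a graph with $m\le n^{1/20}$ vertices, edge set $E$ and clique number $\omega$. By Nesterov [22], the cubic form $G(u,w)=\sum_{\{i,j\}\in E}u_iu_jw_{ij}$ has maximum

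$$\sqrt{\tfrac2{27}\,(1-1/\omega)}$$

on the unit ball. For large $n$ it has at most $k$ variables. The maximum of $G\circ\pi$ over $K_n$ differs from this value by $O(n^{-1/8})$, whereas the values for different $\omega$ differ by at least $c/m^2\ge cn^{-1/10}$.

Subtract $G\circ\pi$ from a threshold halfway between two consecutive values. The coefficients of $\pi$ are bounded by $n^{O(a)}$, so scaling and rounding give a reduction from the complement of the clique problem. In both cases we handle instances of size $n^{\Omega(1)}$, and the choice between the two reductions is built into the circuit. ∎

## 4 Conclusions

The set-semidefinite framework of [11] contains a hard case, the orthant, and a tractable case, the ellipsoid. We have shown that every convex body sufficiently far from an ellipsoid shares the ability of the orthant to express binary quadratic problems. For convex bodies, semidefinite representations of polynomial order are therefore confined to those within a polylogarithmic factor of an ellipsoid. Under the nonuniform exponential time hypothesis, the same holds for polynomial membership algorithms over polynomially scaled convex bodies. In both cases a single trust-region problem already gives a polylogarithmic approximation in the sense of Remark 1. The optimal exponent of $d(K)$ in Theorem 10 remains open, as does a description of the tractable bodies within this neighborhood of the ellipsoids.
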